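# A necessary and sufficient condition for joint semi-parametric INAR bootstrap inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integer-valued autoregressive (INAR) model is specified by finitely many thinning coefficients and an innovation distribution $G$. Both can be estimated jointly by non-parametric maximum likelihood. Faymonville and Jentsch (2025) showed that the semi-parametric INAR bootstrap is consistent for this estimator in $\mathbb R^p\times\ell^1$, under assumptions that place $G$ between two geometric sequences.

In this paper, we determine the exact range of validity of that bootstrap for innovations with finite mean and $0<G(0)<1$. It is consistent if and only if $\sum_k\sqrt{G(k)}<\infty$. Poisson innovations, bounded supports, supports with gaps and infinite variances are thereby covered. More generally, consistency in the norm with weights $(1+k)^r$ is equivalent to $\sum_k(1+k)^r\sqrt{G(k)}<\infty$, and it holds uniformly over compact parameter sets. We give applications to simultaneous predictive inference and to dispersion indices.

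## 1. Introduction

Numbers of infections, claims or transactions recorded over time form time series with values in $\mathbb N_0=\{0,1,2,\ldots\}$. A standard model for such data is the INAR($p$) process of Du and Li (1991),
$$X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t. \tag{1.1}$$
Given the past, the $p+1$ summands are independent, the thinning $\alpha_i\circ X_{t-i}$ is $\mathrm{Bin}(X_{t-i},\alpha_i)$ distributed, and the innovation $\varepsilon_t$ has probability mass function (pmf) $G$ on $\mathbb N_0$.

Drost, van den Akker and Werker (2009) introduced a non-parametric maximum likelihood estimator (NPMLE) of $\theta=(\alpha,G)$ and gave a central limit theorem for it under $p+4$ moments. Jentsch and Weiß (2019) proposed to resample from the fitted model and justified this for functions of generalized means. The work closest to ours is that of Faymonville and Jentsch (2025), who extended bootstrap consistency to the NPMLE itself.

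Their theorem requires an exponential moment and a lower bound $G(k)\ge c_1e^{-c_2k}$ for all $k$. The first condition excludes heavy tails. The second excludes every distribution without full support. It also excludes the Poisson distribution, although this is listed among their examples, because then $-\log G(k)\sim k\log k$.

We replace these conditions by one that is necessary and sufficient, namely $\sum_k\sqrt{G(k)}<\infty$. By the Borisov–Durst theorem (see Dudley, 1999, Section 7.3), the same condition would be needed for a central limit theorem in $\ell^1$ if the innovations were observed directly. We also show that the bootstrap limit theorem is equivalent to the ordinary one, in the spirit of the result of Giné and Zinn (1990) for i.i.d. empirical processes. All statements extend to weighted norms, which is what is needed for moments of $G$.

Section 2 introduces the estimator, recalls the earlier results and describes the limit. Section 3 contains the bootstrap scheme and the main theorem. Applications follow in Section 4, and Section 5 concludes. The technical proofs are given in two appendices.

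## 2. Preliminaries

Let $|\cdot|$ be the $\ell^1$ norm on $\mathbb R^p$ and put $\langle y\rangle=1+|y|$. Define
$$Y_t=(X_{t-i})_{i\le p},\qquad S_t=(\alpha_i\circ X_{t-i})_{i\le p},\qquad Z_t=(\alpha_i\circ X_{t-i}-\alpha_iX_{t-i})_{i\le p}.$$
Then $X_t=|S_t|+\varepsilon_t$, and $\varepsilon_t$ is independent of $(Y_t,S_t)$. Given $Y_t=y$, let $b_{\alpha,y}$ and $B_{\alpha,y}$ be the pmfs of $S_t$ and $|S_t|$. The transition probabilities are
$$f_\theta(y,x)=P(X_t=x\mid Y_t=y)=\sum_{k\ge0}B_{\alpha,y}(x-k)G(k).$$

We observe $Y_1,X_1,\dots,X_n$. An NPMLE $\hat\theta_n=(\hat\alpha_n,\hat G_n)$ maximizes $\prod_{t=1}^nf_\theta(Y_t,X_t)$ over all $\alpha\in[0,1]^p$ and all pmfs $G$. Maximizers exist, and $\hat G_n$ is supported on $\{0,\ldots,\max_tX_t\}$. We fix an arbitrary rule for choosing one.

**Assumption 1 (Model parameters).** The true parameter $\theta_0=(\alpha_0,G_0)$ belongs to
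$$\mathcal P=\Big\{(\alpha,G):\ \alpha\in(0,1)^p,\ |\alpha|<1,\ 0<G(0)<1,\ \sum_kkG(k)<\infty\Big\}.$$

For $\theta\in\mathcal P$, the chain $(Y_t)$ has a unique stationary distribution $\nu_\theta$ (Lemma B.1). The data may have any fixed initial distribution.

For $r\in\mathbb N_0$, let $\mathbb B_r$ be the separable Banach space of pairs $(a,g)\in\mathbb R^p\times\mathbb R^{\mathbb N_0}$ with finite norm
$$\|(a,g)\|_{(r)}=|a|+\sum_k(1+k)^r|g(k)|.$$
Thus $\mathbb B_0=\mathbb R^p\times\ell^1(\mathbb N_0)$. We recall the two earlier results for comparison. Neither is used in our proofs.

**Theorem 2.1 (Drost et al., 2009, Theorem 2).** *If Assumption 1 holds and $E\varepsilon_t^{p+4}<\infty$, then $\sqrt n(\hat\theta_n-\theta_0)$ converges weakly in $\mathbb B_0$ to a Gaussian limit.*

**Theorem 2.2 (Faymonville and Jentsch, 2025, Theorem 3.2).** *Suppose in addition that, for some positive $c_1,c_2,\rho,\delta$, we have $G_0(k)\ge c_1e^{-c_2k}$ for all $k$ and $E[(X_t^3(1+\rho)^{X_t})^{1+\delta}]<\infty$. Then the bootstrap of Section 3.1 reproduces this limit in $\mathbb B_0$, in probability.*

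We describe the limit through the Fisher information. Fix $\theta\in\mathcal P$, let $\mathcal K$ be the support of $G$, and let $(Y,S,Z,\varepsilon,X)$ be a stationary copy of $(Y_t,S_t,Z_t,\varepsilon_t,X_t)$. Let $\mathcal I$ be the disjoint union of $\mathcal K$ and the $p$ coefficient indices. We write $i$ for a coefficient index, $k$ for an element of $\mathcal K$ and $\iota$ for either. The complete-data and observed-data scores are
$$\dot l^c_i=\frac{Z_i}{\alpha_i(1-\alpha_i)},\qquad \dot l^c_k=\frac{1\{\varepsilon=k\}}{\sqrt{G(k)}},\qquad \dot l_\iota=E[\dot l^c_\iota\mid Y,X].$$
The variables $\dot l^c_\iota$ are orthogonal in $L^2$. Put
$$J^c_\iota=E[(\dot l^c_\iota)^2],\qquad J_{\iota\iota'}=E[\dot l_\iota\dot l_{\iota'}],\qquad h^0=\big(0,(\sqrt{G(k)})_{k\in\mathcal K}\big).$$

By Lemma B.4, $J$ is an isomorphism of $\ell^2(\mathcal I)$ and $Jh^0=h^0$. Let $\mathcal S$ and $U$ be centered Gaussian families indexed by $\mathcal I$, with covariances $J-h^0\otimes h^0$ and $J^{-1}-h^0\otimes h^0$, respectively. The latter is the inverse information on the directions that preserve total mass. Our limit is
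$$\mathbb G_\theta=\big((U_i)_{i\le p},\ (\sqrt{G(k)}\,U_k)_{k\ge0}\big), \tag{2.1}$$
with zero entries for $k\notin\mathcal K$.

## 3. Semi-parametric INAR Bootstrap

We recall the resampling scheme in Section 3.1 and characterize its consistency in Section 3.2.

### 3.1. The semi-parametric INAR Bootstrap Scheme

The procedure of Jentsch and Weiß (2019) is used without modification.

- **Step 1.)** Compute the NPMLE $\hat\theta_n$.
- **Step 2.)** Generate $Y_1^*,X_1^*,\dots,X_n^*$ from (1.1) with parameter $\hat\theta_n$. The series is started either from $\nu_{\hat\theta_n}$ or from a fixed state.
- **Step 3.)** Compute the NPMLE $\hat\theta_n^*$ of the generated series.

If $\hat\theta_n\notin\mathcal P$, we set $\hat\theta_n^*=\hat\theta_n$. The probability of this event tends to zero by Theorem 3.1(i) below. We write $P^*$ and $\mathcal L^*$ for probabilities and laws given the data, $\rightsquigarrow$ for weak convergence and $d_{BL}$ for the bounded Lipschitz metric.

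### 3.2. Bootstrap theory

The condition that governs consistency in $\mathbb B_r$ is
$$\sum_{k\ge0}(1+k)^r\sqrt{G(k)}<\infty. \tag{C$_r$}$$
Let $\mathcal P_r$ be the set of $\theta\in\mathcal P$ that satisfy (C$_r$), with the metric
$$d_r(\theta,\theta')=\|\theta-\theta'\|_{(1)}+\sum_k(1+k)^r\big|\sqrt{G(k)}-\sqrt{G'(k)}\big|.$$

Following the triangular array approach to the bootstrap (Beran, 1984), we first study the NPMLE under moving parameters. The key point is that it converges in the same metric $d_r$ in which the parameters are required to converge.

**Theorem 3.1 (The NPMLE under moving parameters).** *Let $\theta_n,\theta_0\in\mathcal P$ with $\|\theta_n-\theta_0\|_{(1)}\to0$. Let the $n$th sample be generated under $\theta_n$, with a tight sequence of initial distributions.*

*(i) We have $\|\hat\theta_n-\theta_0\|_{(1)}\to0$ in probability.*

*(ii) If $\theta_n,\theta_0\in\mathcal P_r$ and $d_r(\theta_n,\theta_0)\to0$, then $d_r(\hat\theta_n,\theta_0)\to0$ in probability, and $\sqrt n(\hat\theta_n-\theta_n)\rightsquigarrow\mathbb G_{\theta_0}$ in $\mathbb B_r$.*

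*(iii) If $\sqrt n\|\hat\theta_n-\theta_n\|_{(0)}=O_P(1)$, then $\theta_0\in\mathcal P_0$.*

The proof is in Appendix A. It does not differentiate the estimating equations on $\ell^1$ or invert their derivative there. Instead, it tests the optimality conditions of the NPMLE against slowly varying weights. The information that drives the argument comes from the times with $Y_t=0$, at which $\varepsilon_t$ is observed. Directly observed subsamples play a similar role in van der Vaart (1994) and Drost et al. (2009).

We can now state the main result.

**Theorem 3.2 (Characterization of bootstrap consistency).** *Suppose Assumption 1 holds and let $r\in\mathbb N_0$. The following statements are equivalent.*

*(a) $G_0$ satisfies* (C$_r$).

*(b) $\mathbb G_{\theta_0}$ takes values in $\mathbb B_r$, and $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow\mathbb G_{\theta_0}$ in $\mathbb B_r$.*

*(c) $\mathbb G_{\theta_0}$ takes values in $\mathbb B_r$, and, for laws on $\mathbb B_r$,*
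$$d_{BL}\Big(\mathcal L^*\big(\sqrt n(\hat\theta_n^*-\hat\theta_n)\big),\ \mathcal L(\mathbb G_{\theta_0})\Big)\to0\quad\text{in probability}.$$

*(d) $\sqrt n\|\hat\theta_n-\theta_0\|_{(r)}=O_P(1)$.*

*(e) $\sqrt n\|\hat\theta_n^*-\hat\theta_n\|_{(r)}=O_P(1)$ under the joint law of the data and the bootstrap sample.*

*Proof.* Assume (a). Theorem 3.1(ii) with $\theta_n=\theta_0$ gives (b), and also $d_r(\hat\theta_n,\theta_0)\to0$ in probability.

Let $\mathcal L_n(\theta)$ be the law of $\sqrt n(\hat\theta_n-\theta)$ under $\theta$, with the starting rule of Step 2. The bootstrap law is then $\mathcal L_n(\hat\theta_n)$. By Theorem 3.1(ii) and Lemma B.1(b), $\mathcal L_n(\theta_n)$ converges to $\mathcal L(\mathbb G_{\theta_0})$ whenever $d_r(\theta_n,\theta_0)\to0$. Hence, for each $\epsilon>0$, there is a $d_r$-neighborhood of $\theta_0$ on which $d_{BL}(\mathcal L_n(\theta),\mathcal L(\mathbb G_{\theta_0}))<\epsilon$ for all large $n$. This neighborhood contains $\hat\theta_n$ with probability tending to one, which proves (c).

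Clearly (b) implies (d), and (c) implies (e).

Assume (d). Theorem 3.1(iii) gives (C$_0$), so (b) holds in $\mathbb B_0$. The map $\|\cdot\|_{(r)}:\mathbb B_0\to[0,\infty]$ is lower semicontinuous. Therefore (d) and the portmanteau theorem give $\|\mathbb G_{\theta_0}\|_{(r)}<\infty$ almost surely. Lemma B.4(b) yields (a).

Assume (e), and put $T_n=\sqrt n\|\hat\theta_n^*-\hat\theta_n\|_{(0)}$. Choose $M_j$ with $\sup_nP(T_n>M_j)\le8^{-j}$ for $j\ge1$. By Markov's inequality, the event
$$\{P^*(T_n>M_j)\le2^{-j}\text{ for all }j\ge1\}$$
has probability at least $2/3$. By Theorem 3.1(i), we can pick, for all large $n$, a value $\theta_n\in\mathcal P$ taken by $\hat\theta_n$ on this event, such that $\|\theta_n-\theta_0\|_{(1)}\to0$. Theorem 3.1(iii) applies to this deterministic sequence and gives (C$_0$). So (c) holds in $\mathbb B_0$, and the semicontinuity argument again yields (a). ∎

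By the Cauchy–Schwarz inequality, (C$_r$) holds if $E\varepsilon_t^{2r+1+\delta}<\infty$ for some $\delta>0$. The conclusions of Theorems 2.1 and 2.2 thus hold under a moment of order $1+\delta$, for every $p$ and without a lower bound on $G_0$. A finite mean alone is not enough: the pmf
$$G_0(k)\propto(k+2)^{-2}\{\log(k+2)\}^{-s}$$
has finite mean for $s>1$, but satisfies (C$_0$) only for $s>2$.

Zeros of $G_0$ cause no boundary effect. If (C$_0$) holds and $G_0(k)=0$, then Lemma A.3 gives $\hat G_n(k)=O_P(1/n)$, which vanishes on the $\sqrt n$ scale.

**Corollary 3.3 (Uniform bootstrap consistency).** *Let $\mathcal C$ be a compact subset of $(\mathcal P_r,d_r)$ and let the data be stationary. For every $\epsilon>0$, and for laws on $\mathbb B_r$,*
$$\sup_{\theta\in\mathcal C}P_\theta\Big\{d_{BL}\Big(\mathcal L^*\big(\sqrt n(\hat\theta_n^*-\hat\theta_n)\big),\ \mathcal L_\theta\big(\sqrt n(\hat\theta_n-\theta)\big)\Big)>\epsilon\Big\}\to0.$$

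*Proof.* By compactness it suffices to consider $\theta_n\to\theta_0$ in $\mathcal C$. By Theorem 3.1(ii), the second law converges to $\mathcal L(\mathbb G_{\theta_0})$, and $d_r(\hat\theta_n,\theta_0)\to0$ in probability. The first law then has the same limit by the proof of (c). ∎

An example of such a set $\mathcal C$ is given by the constraints $\alpha_i\ge\delta$, $|\alpha|\le1-\delta$, $\delta\le G(0)\le1-\delta$ and $E\varepsilon_t^{2r+1+\delta}\le M$.

**Corollary 3.4 (Smooth functionals).** *Let $\theta_0\in\mathcal P_r$. Let $\Xi$ be a continuously Fréchet differentiable map from a neighborhood of $\theta_0$ in $\mathbb B_r$ to a separable Banach space. Then $\sqrt n(\Xi(\hat\theta_n)-\Xi(\theta_0))\rightsquigarrow\Xi'(\theta_0)\mathbb G_{\theta_0}$, and the conditional law of $\sqrt n(\Xi(\hat\theta_n^*)-\Xi(\hat\theta_n))$ converges in probability to the same limit.*

*Proof.* As $\theta,\theta'\to\theta_0$, we have $\Xi(\theta')-\Xi(\theta)=\Xi'(\theta_0)(\theta'-\theta)+o(\|\theta'-\theta\|_{(r)})$. Apply Theorem 3.2. ∎

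## 4. Methodological Applications

We revisit two applications considered by Faymonville and Jentsch (2025). By (2.1), a continuous linear functional of $\mathbb G_{\theta_0}$ has positive variance unless it vanishes on all $(a,g)$ for which $g$ is supported on $\mathcal K$ and sums to zero.

### 4.1. Simultaneous predictive inference

Fix a state $y$. The map $\theta\mapsto f_\theta(y,\cdot)$ from $\mathbb B_0$ to $\ell^1$ is polynomial in $\alpha$ and linear in $G$. Under (C$_0$), Corollary 3.4 shows that the bootstrap consistently estimates the law of
$$\sqrt n\sup_{A\subset\mathbb N_0}\Big|\sum_{x\in A}\{f_{\hat\theta_n}(y,x)-f_{\theta_0}(y,x)\}\Big|.$$
This is the largest error over all predictive probabilities $P(X_{t}\in A\mid Y_t=y)$. The result covers Poisson, binomial and infinite-variance innovations.

### 4.2. Joint dispersion index analysis

Let $m_j=\sum_kk^jG(k)$. The dispersion index of the innovations is $ID_\varepsilon=m_2/m_1-m_1$. For $p=1$, that of the observations is $ID_X=(ID_\varepsilon+\alpha)/(1+\alpha)$.

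These functionals are not continuous on $\mathbb B_0$, so bootstrap consistency for them does not follow from Theorem 2.2. They are continuously differentiable near $\theta_0$ in $\mathbb B_2$. Corollary 3.4 therefore gives joint bootstrap consistency under (C$_2$), for instance if $E\varepsilon_t^{5+\delta}<\infty$.

The derivative of $ID_\varepsilon$ is
$$g\mapsto m_1^{-1}\sum_kk(k-m_2/m_1-m_1)g(k).$$
Since $0\in\mathcal K$, a degenerate limit would force $\mathcal K=\{0,k_1\}$ with $k_1=m_2/m_1+m_1$. This is impossible, because such a support gives $m_2/m_1=k_1$. The same argument applies to $ID_X$. The usual bootstrap confidence intervals for both indices thus have asymptotically exact level.

## 5. Conclusion

For innovations with finite mean and $0<G(0)<1$, the semi-parametric INAR bootstrap is consistent in $\mathbb B_r$ exactly when (C$_r$) holds. When the condition fails, neither the estimation error nor its bootstrap version is of order $n^{-1/2}$ in that norm. Vanishing thinning coefficients, innovations with $G(0)=0$ and innovations with infinite mean are not treated here.

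## Appendix A. Proofs of the Main Results

### A.1. Notation and likelihood equations

We work in the setting of Theorem 3.1 and drop the index $n$. Thus $\theta_n=(\alpha,G)$, $\hat\theta_n=(\hat\alpha,\hat G)$, $f=f_{\theta_n}$, $\hat f=f_{\hat\theta_n}$, $b=b_{\alpha,y}$, $B=B_{\alpha,y}$ and $\hat B=B_{\hat\alpha,y}$. The objects $\mathcal K,\mathcal I,J,J^c,\mathcal S$ refer to $\theta_0$. Constants $C$ do not depend on $n$, which is taken large. The sample is stationary until Section A.4. Put
$$\kappa=\nu_{\theta_0}(0),\quad u_k=\sqrt{\hat G(k)}-\sqrt{G(k)},\quad \Delta_k=|\hat G(k)-G(k)|,\quad \delta_n=n^{-1/2}+|\hat\alpha-\alpha|.$$

A *cell* is a pair $(y,x)$ with $f(y,x)>0$. Its probability is $\pi(y,x)=\nu_{\theta_n}(y)f(y,x)$. Let $\hat\pi$ and $\hat\nu$ be the empirical pmfs of $(Y_t,X_t)$ and $Y_t$, $t\le n$. For a function $\varphi$ on cells, set
$$\mathbb P_n\varphi=\sum_{y,x}\hat\pi\,\varphi,\qquad \bar{\mathbb P}_n\varphi=\sum_{y,x}\hat\nu f\varphi.$$
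If $\varphi$ is deterministic, both have mean $E\varphi$, and their difference is an average of martingale differences. Hence
$$E\big[\{(\mathbb P_n-\bar{\mathbb P}_n)\varphi\}^2\big]\le E[\varphi^2]/n. \tag{A.1}$$
We also use the binomial moment bound $E[|Z|^q\mid Y]\le C_q\langle Y\rangle^{q/2}$.

At a cell, let $\mu,\mu',\hat\mu$ be the conditional laws of $S$ given $(Y,X)=(y,x)$ under $(\alpha,G)$, $(\alpha,\hat G)$ and $(\hat\alpha,\hat G)$. The last two are used only at observed cells, where they are well defined. We write $\mu[\cdot]$ for expectation, $\mu\{k\}$ for the probability of $\varepsilon=k$, and $\|\cdot\|$ for the $\ell^1$ norm. We put $z=(s_i-\alpha_iy_i)_{i\le p}$ and
$$R_k=\frac{B(x-k)}{f(y,x)},\qquad Q=\sum_k\hat G(k)R_k,\qquad I=\{k\ge0:\ x-|y|\le k\le x\}.$$
Then $R_k=0$ for $k\notin I$, and
$$\mu\{k\}=G(k)R_k,\qquad \sum_kR_k\le1/f,\qquad E[R_k\mid Y]\le1, \tag{A.2}$$
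with equality in the last bound if $G(k)>0$.

Differentiating the log-likelihood from $\hat G$ towards a point mass gives the familiar optimality conditions for mixtures (Lindsay, 1983):
$$\mathbb P_n\big[\hat B(x-k)/\hat f\big]\le1,\qquad \mathbb P_n\hat\mu\{k\}=\hat G(k),\qquad k\ge0. \tag{A.3}$$
For the equality, multiply the inequality by $\hat G(k)$ and note that both sides then sum to one.

**Lemma A.1 (A preliminary rate).** *Let $\eta=1/(2p+6)$. Then $\|\hat\theta_n-\theta_n\|_{(0)}=O_P(n^{-\eta/2})$ and $\|\hat\theta_n-\theta_0\|_{(1)}=o_P(1)$.*

*Proof.* Let $\tilde f=\hat\pi/\hat\nu$ be the empirical transition pmf. By definition of the NPMLE,
$$\mathbb P_n\log(\tilde f/\hat f)\le K_n:=\mathbb P_n\log(\tilde f/f).$$
Since $t\log t\le(t-1)(1+\log t)$ for $t\ge1$, and $\tilde f/f\le1/\pi$,
$$K_n\le\sum_{y,x}(\hat\pi-\hat\nu f)_+\{1+\log(1/\pi)\}.$$
By (A.1), $E(\hat\pi-\hat\nu f)_+\le\min(\pi,\sqrt{\pi/n})\le n^{-\eta}\pi^{1-\eta}$. Hölder's inequality gives
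$$EK_n\le Cn^{-\eta}\sum_{y,x}\pi^{1-2\eta}\le Cn^{-\eta}\big(E[\langle Y\rangle+X]\big)^{1-2\eta}\Big(\sum_{y,x}(\langle y\rangle+x)^{-p-2}\Big)^{2\eta}\le Cn^{-\eta}.$$

Pinsker's inequality, applied to $f$ and to $\hat f$, and Lemma B.1 give $\|\hat f(y,\cdot)-f(y,\cdot)\|=O_P(n^{-\eta/2})$ for each fixed $y$. Now $f(0,\cdot)=G$, and $f(y,0)=(1-\alpha_i)G(0)$ when $y$ is the $i$th unit vector. The same identities hold for the estimates, which proves the first claim.

By (A.3), $\sum_{k>m}k\hat G(k)\le\mathbb P_n[x1\{x>m\}]$. The mean of this bound tends to zero as $m\to\infty$, uniformly in $n$, by Lemma B.1(b). This proves the second claim. ∎

Let $\lambda_i=\operatorname{logit}\hat\alpha_i-\operatorname{logit}\alpha_i$. From now on we work on an event, of probability tending to one, on which $\hat\alpha\in(0,1)^p$ and $|\lambda|\le\min(1,C|\hat\alpha-\alpha|)$. On this event,
$$\hat\mu=\varrho\mu'\ \text{ with }\ \varrho=\frac{e^{\lambda\cdot z}}{\mu'[e^{\lambda\cdot z}]},\qquad\qquad \mathbb P_n\hat\mu[z_i]=(\hat\alpha_i-\alpha_i)\mathbb P_ny_i. \tag{A.4}$$
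The second identity is the likelihood equation for $\alpha_i$.

### A.2. Weighted bounds for the NPMLE

Put $q_0=\kappa/10$. A cell is *regular* if $Q\ge q_0$. Let $\mathcal E$ be the random set of the remaining cells.

**Lemma A.2 (Irregular cells).** *For deterministic functions $\varphi_k(y)\ge0$,*
$$\mathbb P_n\Big[1_{\mathcal E}\min_{k\in I}\varphi_k\Big]=O_P\Big(\sum_k\min\{G(k),1/n\}\,E\varphi_k(Y)\Big).$$

*Proof.* Let $T_1<T_2<\dots$ be the times $t\ge1$ with $Y_t=0$. They cut the sequence $(Y_t,X_t)$ into independent blocks. Block $0$ consists of the times before $T_1$, and block $j\ge1$ consists of $[T_j,T_{j+1})$. The variables $X_{T_j}$ are i.i.d. with law $G$.

Let $m=\lfloor\kappa n/2\rfloor$ and $N_k=\#\{1\le j\le m:X_{T_j}=k\}$. Call $k$ *deficient* if $N_k<mG(k)/2$. The event $\{T_m\le n\}$ has probability tending to one. On this event, (A.3) gives $\hat G(k)\ge N_k/n\ge2q_0G(k)$ for every $k$ that is not deficient. At a cell in $\mathcal E$, the deficient values must therefore have $\mu$-probability above $1/2$. Thus
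$$1_{\mathcal E}\min_{k\in I}\varphi_k\le2\sum_k\varphi_k\,\mu\{k\}\,1\{k\text{ deficient}\}.$$

If $k$ is deficient, then $N_k<mG(k)/2$ remains true when block $j$ is left out of the count. This larger event is independent of block $j$. By Chebyshev's inequality, it has probability at most $\min\{1,C/(nG(k))\}$.

We have $E[\varphi_k\mu\{k\}]=G(k)E\varphi_k(Y)$. The expected sum of $\varphi_k\mu\{k\}$ over a block $j\ge1$ is this quantity divided by $\nu_{\theta_n}(0)$, by the cycle formula for the stationary distribution. Its expected sum over the times $t\le n$ of block $0$ is at most $n$ times this quantity, by stationarity. Only blocks $j\le n$ meet $[1,n]$. Summing over $j$ and $k$ and applying Markov's inequality proves the claim. ∎

The next lemma is the main estimate.

**Lemma A.3 (Weighted Hellinger bound).** *For every fixed summable sequence $\omega_k\ge0$, we have $\sum_k\omega_ku_k^2=O_P(\delta_n^2)$.*

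*Proof.* We may assume $0<\omega_k\le1$. For a constant $L\ge1$ to be chosen, put
$$w_k=\sup_j\omega_j(1+|k-j|/L)^{-3/2}. \tag{A.5}$$
Then $\omega_k\le w_k\le1$, $\sum_kw_k<\infty$ and $w_k\le w_j(1+|k-j|/L)^{3/2}$ for all $j,k$. By (A.3),
$$\sum_kw_k\{\hat G(k)-G(k)\}\le\mathbb P_n\psi,\qquad \psi=\sum_kw_k\{\hat G(k)-G(k)\}\frac{\hat B(x-k)}{\hat f}. \tag{A.6}$$

*Step 1: a bound at each observed cell.* Let $w^+$ and $w^-$ be the maximum and minimum of $w$ on $I$. Put
$$a_k=\sqrt{G(k)R_k},\quad v_k=u_k\sqrt{R_k},\quad \tilde v_k=\min(|v_k|,1),\quad \tau^2=\min\Big(1,\sum_kv_k^2\Big),\quad \ell=2\sum_kw_ka_kv_k.$$
We have $\sum a_k^2=1$, $a_k+v_k\ge0$, $\sum(a_k+v_k)^2=Q$ and $\tau^2\le\sum\tilde v_k^2$.

Since $\psi\le w^+$ and $\ell\ge-2w^+$, we always have
$$\psi-\ell\le3w^+. \tag{A.7}$$
If $y=0$, then $I=\{x\}$ and $\psi=w_x\{1-(1+v_x)^{-2}\}\le2w_xv_x=\ell$.

Now consider a regular cell. Let $\psi_0$ be defined like $\psi$, with $\alpha$ in place of $\hat\alpha$. Then
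$$\psi_0-\ell=\sum_{k\in I}w_kF_k,\qquad F_k=v_k^2/Q+2a_kv_k(1/Q-1).$$
Using $1-1/Q\le\min(Q-1,1)$ and $\sum a_kv_k\ge-1$, we get
$$\sum_kF_k=1-1/Q-2\sum_ka_kv_k\le\min\Big(\sum_kv_k^2,3\Big)\le\sum_k\min(v_k^2,3).$$

Moreover, $v_k^2\le\max(1,Q)$ and $|1/Q-1|\le C\min(1,|\sqrt Q-1|)\le C\tau$. The product $v_k(1/Q-1)$ can be positive only if $v_k<0$ or $Q<1$, and in both cases $|v_k|\le1$. Hence $F_k\le C(\tilde v_k^2+a_k\tilde v_k\tau)$.

Write $w_k=w^-+(w_k-w^-)$, and note that $w_k-w^-\le\frac32w_k\min(1,|y|/L)$ on $I$. The two bounds on $F$ give
$$\psi_0-\ell\le\sum_kw_k\min(v_k^2,3)+C\min(1,|y|/L)\sum_kw_k(\tilde v_k^2+a_k\tilde v_k\tau). \tag{A.8}$$
For the mixed term we use
$$a_k\tilde v_k\tau\le\min(\langle y\rangle v_k^2,1)+\frac{a_k^2\tau^2}{\langle y\rangle},\qquad \sum_k\frac{w_ka_k^2\tau^2}{\langle y\rangle}\le\frac{w^+}{\langle y\rangle}\sum_k\tilde v_k^2\le\langle y\rangle^{1/2}\sum_kw_k\tilde v_k^2. \tag{A.9}$$

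It remains to pass from $\psi_0$ to $\psi$. Let $\sigma$ be as in Lemma B.3. If $|\lambda|\sigma>1/4$, then (A.7) gives $\psi-\ell\le48|\lambda|^2\sigma^2$. Otherwise, with $k=x-|s|$,
$$\psi-\psi_0=\sum_sw_ku_k\Big(\sqrt{\hat G(k)}+\sqrt{G(k)}\Big)\frac{b(s)}{Qf}\{\varrho(s)-1\}.$$
The Cauchy–Schwarz inequality and Lemma B.3(b) give
$$|\psi-\psi_0|\le C\Big(\sum_k\frac{w_kv_k^2}{Q}\Big)^{1/2}\big((\mu+\mu')[(\varrho-1)^2]\big)^{1/2}\le\kappa\sum_kw_k\tilde v_k^2+C|\lambda|^2\sigma^2.$$

Combining all cases, at every observed cell
$$\psi-\ell\le\sum_kw_k\phi(y,u_k^2R_k)+C|\lambda|^2\sigma^2+3w^+1_{\mathcal E}. \tag{A.10}$$
Here $\phi(0,t)=0$, and for $y\ne0$,
$$\phi(y,t)=(1+\kappa)\min(t,3)+C_1\min(1,|y|/L)\big\{\min(\langle y\rangle t,1)+\langle y\rangle^{1/2}\min(t,1)\big\}.$$
The constant $C_1$ depends only on $q_0$, and in particular not on $L$.

*Step 2: averaging over the sample.* We have $\int_0^\infty(\partial_t\phi)^2dt\le C\langle y\rangle$. By Lemma B.2(a) and (A.2),
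$$\mathbb P_n\phi(y,u_k^2R_k)\le A_nu_k^2+|u_k|\xi_k,\qquad E\xi_k^2\le C/n,$$
where
$$A_n=(1+\kappa)(1-\hat\nu(0))+2C_1\mathbb P_n[\langle y\rangle\min(1,|y|/L)].$$
By Lemma B.1(b), the first summand tends to $1-\kappa^2$, and the limit of the second tends to zero as $L\to\infty$. Fix $L$ such that $A_n\le1-\kappa^2/2$ with probability tending to one.

Let $\zeta_k=\sqrt{G(k)}(\mathbb P_n-\bar{\mathbb P}_n)R_k$. By (A.1) and (A.2), $E\zeta_k^2\le1/n$ and
$$\mathbb P_n\ell=2\sum_kw_k\sqrt{G(k)}\,u_k+2\sum_kw_ku_k\zeta_k.$$
Lemma B.3(a) gives $\mathbb P_n\sigma^2=O_P(1)$. The functions $\varphi_k(y)=\sum_{|j-k|\le|y|}w_j$ satisfy $\min_{k\in I}\varphi_k\ge w^+$ and $\sum_k\varphi_k(y)\le C\langle y\rangle$. So Lemma A.2 gives $\mathbb P_n[w^+1_{\mathcal E}]=O_P(1/n)$.

Insert these bounds and (A.10) into (A.6), and use $\hat G(k)-G(k)=2\sqrt{G(k)}u_k+u_k^2$. This yields
$$\frac{\kappa^2}2\sum_kw_ku_k^2\le\sum_kw_k|u_k|(2|\zeta_k|+\xi_k)+O_P(\delta_n^2)\le\Big(\sum_kw_ku_k^2\Big)^{1/2}O_P(n^{-1/2})+O_P(\delta_n^2).$$
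The claim follows. ∎

The next lemma shows that the NPMLE does not move mass far away from the true innovations.

**Lemma A.4 (Tails of the NPMLE).** *Let $\beta\in(1/2,1)$ and $q\ge1$. Let $W_k>0$ satisfy $W_k\le W_j(1+|k-j|)^q$ for all $j,k$. Suppose that $|\hat\alpha-\alpha|=o_P(n^{\beta-1})$, and that $E\langle Y\rangle^{\beta q}$ and $\sum_kW_kG(k)$ are bounded in $n$. Then $\sum_kW_k\hat G(k)=O_P(1)$.*

*Proof.* At an observed cell, let $m_0$ be a mode of $\hat B$ and put $k_0=(x-m_0)_+$. The pmf of a sum of independent Bernoulli variables is log-concave, and its modes differ from its mean by at most one (Darroch, 1964). Also $\hat B(m_0)\ge1/\langle y\rangle$.

The inequality in (A.3) at $k_0$ gives $\hat\pi/\hat f\le1/\hat B(x-k_0)$. Therefore
$$\hat\pi\,\hat\mu\{k\}\le\hat G(k)\frac{\hat B(x-k)}{\hat B(x-k_0)}\le\hat G(k)\frac{\hat B(m_0-k+k_0)}{\hat B(m_0)}.$$
The second step is an equality if $x\ge m_0$, and follows from log-concavity if $x<m_0$.

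If $A\ge2$ and $|k-k_0|>A\langle y\rangle^\beta$, Hoeffding's inequality bounds the right-hand side by $\hat G(k)\langle y\rangle\exp(-A\langle y\rangle^{2\beta-1})$. For given $k$ and $y$, at most $\langle y\rangle$ values of $x$ have $\hat\mu\{k\}>0$. Choose $A$ such that
$$\sum_y\langle y\rangle^2\exp(-A\langle y\rangle^{2\beta-1})\le1/2.$$
The cells with $|k-k_0|>A\langle y\rangle^\beta$ then contribute at most $\hat G(k)/2$ to the equality in (A.3). Hence
$$\hat G(k)\le2\,\mathbb P_n\big[\hat\mu\{k\}1\{|k-k_0|\le A\langle y\rangle^\beta\}\big]. \tag{A.11}$$

By Lemma B.1(b) and the hypothesis, $\max_{t\le n}|Y_t|\le n$ and $|\hat\alpha-\alpha|\le n^{\beta-1}$ with probability tending to one. On this event, the value $k_0$ at the cell $(Y_t,X_t)$ satisfies
$$|k_0-\varepsilon_t|\le\big||S_t|-m_0\big|\le|Z_t|+|Y_t|^\beta+1.$$
Multiplying (A.11) by $W_k$ and summing gives
$$\sum_kW_k\hat G(k)\le\frac Cn\sum_{t=1}^nW_{\varepsilon_t}\big(\langle Y_t\rangle^\beta+|Z_t|\big)^q.$$
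Since $\varepsilon_t$ is independent of $(Y_t,Z_t)$, the right-hand side has mean at most $C\,E\langle Y\rangle^{\beta q}\sum_kW_kG(k)$. ∎

### A.3. Tightness and linearization

In this subsection we assume that there is a summable sequence $D_k>0$, not depending on $n$, such that
$$(1+k)^r\sqrt{G(k)}\le D_k\quad\text{for all }k\text{ and }n. \tag{D$_r$}$$
With $\eta$ from Lemma A.1, put
$$\gamma=(1-\eta/3)^{-1}\in(1,3/2),\qquad \omega_k=\sum_jD_j(1+|k-j|)^{-\gamma},\qquad W_k=(1+k)^{2r}/\omega_k.$$
Then $\omega$ is summable, $\omega_k\ge D_k$ and $\sum_kW_kG(k)\le\sum_kD_k$. Also $W_k\le W_j(1+|k-j|)^{2r+\gamma}$.

**Lemma A.5 (Tightness).** *Assume* (D$_r$). *If $r\ge1$, assume also $\delta_n=O_P(n^{-1/2})$. Then:*

*(a) $\sum_kW_k\{\hat G(k)+G(k)\}=O_P(1)$ and $\sum_k(1+k)^r|u_k|=o_P(1)$;*

*(b) $(\hat\theta_n-\theta_n)/\delta_n$ is tight in $\mathbb B_r$, and $\Delta_k=o_P(\delta_n)$ for each $k\notin\mathcal K$.*

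*Proof.* For $r=0$, apply Lemmas A.1 and A.4 with $\beta=1/\gamma$ and $q=\gamma$. For $r\ge1$, (D$_r$) bounds $E\varepsilon^{2r}$, so Lemma B.1(c) bounds $E\langle Y\rangle^{2r}$. Apply Lemma A.4 with $\beta=4/7$ and $q=2r+\gamma$, for which $\beta q\le2r$. This gives the first claim of (a). The second follows from Lemma A.1 and
$$\sum_{k>m}(1+k)^r|u_k|\le\Big(\sum_{k>m}\omega_k\Big)^{1/2}\Big(\sum_kW_k\{\hat G(k)+G(k)\}\Big)^{1/2}.$$

For (b), choose a positive summable sequence $\omega'$ with $\omega_k/\omega'_k\to0$. Since $\Delta_k=|u_k|(\sqrt{\hat G(k)}+\sqrt{G(k)})$,
$$\sum_{k\ge m}(1+k)^r\Delta_k\le\sup_{k\ge m}\Big(\frac{\omega_k}{\omega'_k}\Big)^{1/2}\Big(\sum_k\omega_k'u_k^2\Big)^{1/2}\Big(2\sum_kW_k\{\hat G(k)+G(k)\}\Big)^{1/2}.$$
The product of the last two factors is $O_P(\delta_n)$ by Lemma A.3, and the first factor tends to zero as $m\to\infty$. This proves tightness. For $k\notin\mathcal K$, we have $u_k=O_P(\delta_n)$ and $\hat G(k)+G(k)=o_P(1)$, so $\Delta_k=o_P(\delta_n)$. ∎

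Put $\Gamma=\|\hat\mu-\mu\|+|\hat\mu[z]-\mu[z]|$ at observed cells, and $\Gamma=0$ elsewhere.

**Lemma A.6 (Reduction to finitely many cells).** *Assume* (D$_0$). *For every $\epsilon>0$ there is a finite set $F\subset\{f_{\theta_0}>0\}$ such that*
$$\limsup_nP\big(\mathbb P_n[\Gamma1_{F^c}]>\epsilon\delta_n\big)<\epsilon.$$

*Proof. Irregular cells.* Since $\Gamma\le2\langle y\rangle$, Lemma A.2 gives
$$\mathbb P_n[\Gamma1_{\mathcal E}]=O_P\Big(\sum_k\min(D_k^2,1/n)\Big)=o_P(n^{-1/2}).$$
The last step uses dominated convergence and $\sqrt n\min(D_k^2,1/n)\le D_k$.

*Regular cells with large $|y|$.* We have
$$\mu'(s)-\mu(s)=(\hat G-G)(x-|s|)\frac{b(s)}{Qf}-\mu(s)\frac{Q-1}{Q}. \tag{A.12}$$
Define $c_k=E[1+|Z|\mid Y=y,|S|=x-k]$ for $k\in I$, and $c=\mu[1+|z|]$. Both are at most $\langle y\rangle$. Note that $\Delta_kR_k\le\max(1,Q)$ and $|Q-1|\le\sum_k\Delta_kR_k$. So (A.12) and Lemma B.3(c) give, at regular cells,
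$$\Gamma\le C|\lambda|\sigma^2+C\sum_kc_k\min(1,\Delta_kR_k)+Cc\min\Big(1,\sum_k\Delta_kR_k\Big). \tag{A.13}$$

Let $1_m=1\{|y|>m\}$, and let $e_m\to0$ be as in Lemma B.1(b). We multiply the three terms of (A.13) by $1_m$ and average them.

For the first term, $E[\sigma^21_m]\le Ce_m$ by Lemma B.3(a).

For the second term, Jensen's inequality gives $E[c_k^2R_k\mid Y]\le C\langle Y\rangle$. By Lemma B.2(a), there are $\xi_k$ with $E\xi_k^2\le Ce_m/n$ such that
$$\mathbb P_n\Big[1_m\sum_kc_k\min(1,\Delta_kR_k)\Big]\le\mathbb P_n[\langle y\rangle1_m]\sum_k\Delta_k+\Big(\sum_k\frac{\Delta_k}{\omega_k}\Big)^{1/2}\Big(\sum_k\omega_k\xi_k^2\Big)^{1/2}.$$
Here $\sum\Delta_k=O_P(\delta_n)$ and $\sum\Delta_k/\omega_k=O_P(1)$ by Lemma A.5.

For the third term, put $\tilde B(j)=\sum_{|s|=j}(1+|z|)^3b(s)$. Jensen's inequality gives $c^3f\le(\tilde B*G)(x)$. The Cauchy–Schwarz inequality with weights $1+(j-\alpha\cdot y)^2/\langle y\rangle$ gives
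$$\Big(\sum_j\sqrt{\tilde B(j)}\Big)^2\le C\langle y\rangle^{1/2}E\Big[(1+|Z|)^3\Big(1+\frac{|Z|^2}{\langle y\rangle}\Big)\,\Big|\,Y=y\Big]\le C\langle y\rangle^2.$$
Hence
$$\sum_x\sqrt{c^3f}\le\sum_j\sqrt{\tilde B(j)}\,\sum_k\sqrt{G(k)}\le C\langle y\rangle.$$
Apply Lemma B.2(b) to $c1_m$, with $\bar c=\langle y\rangle1_m$. Since $\min(1,t)\le\sqrt t$, the variable $V$ of that lemma satisfies
$$EV\le n^{-1/2}E[1_mc^{3/2}f^{-1/2}]\le Ce_mn^{-1/2}.$$

Altogether, $\mathbb P_n[\Gamma1_m1_{\mathcal E^c}]$ is bounded by a product of two factors. One is $O_P(\delta_n)$ and does not depend on $m$. The other is non-negative and has mean at most $C(e_m+\sqrt{e_m})$. So we can fix $m$ such that, for all large $n$, this contribution is below $\epsilon\delta_n/3$ with probability above $1-\epsilon/3$.

*Cells with $|y|\le m$.* Fix one of these finitely many $y$, and put
$$\mathcal A=\{x:\ x>m'\text{ or }f_{\theta_0}(y,x)=0\},\qquad \mathcal B=\{k:\ k>m'-m\text{ or }k\notin\mathcal K\}.$$
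For $x\in\mathcal A$ we have $I\subset\mathcal B$. With constants depending on $m$, we have $\Gamma\le C$ and
$$f\,\Gamma\le C\sum_s\big|b_{\hat\alpha,y}(s)\hat G(x-|s|)-b(s)G(x-|s|)\big|\le C\sum_{k\in I}\big(\Delta_k+|\hat\alpha-\alpha|G(k)\big).$$
Also $E|\hat\pi-\hat\nu f|\le n^{-1/2}\sum_{k\in I}\sqrt{G(k)}$ by (A.1). Therefore, uniformly in $m'$,
$$\sum_{x\in\mathcal A}\hat\pi\,\Gamma\le C\sum_{k\in\mathcal B}\Delta_k+O_P\Big(\delta_n\sum_{k\in\mathcal B}\sqrt{G(k)}\Big).$$
By Lemma A.5(b) and (D$_0$), the right-hand side divided by $\delta_n$ tends to zero in probability when first $n\to\infty$ and then $m'\to\infty$. The claim follows with $F=\{|y|\le m,\ x\le m',\ f_{\theta_0}>0\}$ for large $m'$. ∎

For $\iota\in\mathcal I$, let $\mathcal S_{n,\iota}=\sqrt n(\mathbb P_n-\bar{\mathbb P}_n)\dot l_\iota$, with the score taken at $\theta_n$. It is defined for all large $n$. For $(a,g)\in\mathbb B_0$, put
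$$h(a,g)=\Big(a,\big(g(k)/\sqrt{G_0(k)}\big)_{k\in\mathcal K}\Big).$$
By Lemma B.4(a), each coordinate of $Jh(a,g)$ is a continuous linear functional on $\mathbb B_0$.

**Lemma A.7 (Linearization).** *Assume* (D$_0$) *and put $\hat h=h(\hat\theta_n-\theta_n)$. For each $\iota\in\mathcal I$,*
$$(J\hat h)_\iota=n^{-1/2}\mathcal S_{n,\iota}+o_P(\delta_n).$$

*Proof.* We have $\bar{\mathbb P}_n\dot l_i=0$ and $\bar{\mathbb P}_n\dot l_k=\sqrt{G(k)}$. The likelihood equations in (A.3) and (A.4), with Lemmas B.1 and A.5, therefore give
$$\mathbb P_n\big[(\hat\mu-\mu)[\dot l^c_\iota]\big]=J^c_\iota\hat h_\iota-n^{-1/2}\mathcal S_{n,\iota}+o_P(\delta_n). \tag{A.14}$$

At a fixed cell with $f_{\theta_0}>0$, the conditional law of $S$ is a smooth function of finitely many coordinates of $\theta$ near $\theta_0$. The coordinates outside $\mathcal K$ change by $o_P(\delta_n)$. By Taylor's theorem, a finite set $F$ of such cells contributes $T_F(\hat\theta_n-\theta_n)+o_P(\delta_n)$ to the left-hand side of (A.14), where
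$$T_F(a,g)=E_{\theta_0}\Big[1_F\operatorname{Cov}_{\theta_0}\Big(\dot l^c_\iota,\ \sum_{\iota'}h_{\iota'}(a,g)\dot l^c_{\iota'}\ \Big|\ Y,X\Big)\Big]$$
and the scores are now taken at $\theta_0$.

The conditional covariance has absolute mean at most $C_\iota\|(a,g)\|_{(0)}$. For the part involving $a$, this follows from the Cauchy–Schwarz inequality. For the part involving $g$, use $|\dot l^c_\iota|\le C_\iota\langle Y\rangle$ and
$$E_{\theta_0}\big[\langle Y\rangle|g(\varepsilon)|/G_0(\varepsilon)\big]\le E_{\theta_0}\langle Y\rangle\,\|g\|.$$
Thus the functionals $T_F$ are uniformly bounded. As $F$ increases to $\{f_{\theta_0}>0\}$, they converge pointwise, and hence uniformly on compact subsets of $\mathbb B_0$, to $J^c_\iota h_\iota-(Jh)_\iota$.

The cells outside $F$ contribute at most $C_\iota\mathbb P_n[\Gamma1_{F^c}]$. By Lemmas A.5 and A.6, the left-hand side of (A.14) equals $J^c_\iota\hat h_\iota-(J\hat h)_\iota+o_P(\delta_n)$. ∎

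### A.4. Proof of Theorem 3.1

By Lemma B.1(d), the $o_P$, $O_P$ and tightness statements obtained under stationarity remain true for tight initial distributions. Part (i) is thus contained in Lemma A.1.

We next show that the finite-dimensional distributions of $\mathcal S_n$ converge to those of $\mathcal S$. Each $\mathcal S_{n,\iota}$ is a normalized sum of martingale differences. For fixed $y$, the conditional covariance of $\dot l_\iota$ and $\dot l_{\iota'}$ given $Y=y$ converges to its value at $\theta_0$. It is bounded by $C_{\iota\iota'}\langle y\rangle$. By Lemma B.1(b), the predictable covariations converge in probability to $J_{\iota\iota'}-h^0_\iota h^0_{\iota'}$.

The variables $|Z|^2$ are uniformly integrable in $n$, since $|Z|\le|Y|$ and $E[|Z|^21\{|Y|>m\}]\le Ce_m$. So are the $\dot l_\iota^2$ for each $\iota$, which gives the conditional Lindeberg condition. The martingale central limit theorem now applies.

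*Part (ii).* It suffices to show that each subsequence has a further subsequence along which the claims hold. Choose one with $\sum_nd_r(\theta_n,\theta_0)<\infty$. Then (D$_r$) holds, and hence (D$_0$).

By Lemma A.5, along a further subsequence,
$$\Big(\frac{\hat\theta_n-\theta_n}{\delta_n},\ \frac{n^{-1/2}}{\delta_n},\ \mathcal S_n\Big)\rightsquigarrow\big((a,g),\chi,\mathcal S\big)\quad\text{in }\mathbb B_0\times[0,1]\times\mathbb R^{\mathcal I}.$$
Here $|a|+\chi=1$, and $g$ vanishes outside $\mathcal K$.

Let $w$ and $\mathcal H_w$ be as in Lemma B.4(c). For $k\in\mathcal K$, the variables $2u_k/\delta_n$ converge jointly to $h_k(a,g)$. Lemma A.3 and the portmanteau theorem, applied to finite partial sums of $\sum w_ku_k^2/\delta_n^2$, show that $h(a,g)\in\mathcal H_w$ almost surely.

Lemma A.7 gives $Jh(a,g)=\chi\mathcal S$. By Lemma B.4(c), it follows that $h(a,g)=\chi J^{-1}\mathcal S$. If $\chi=0$, then $a=0$, which contradicts $|a|+\chi=1$. So $\chi>0$ almost surely, and
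$$\sqrt n(\hat\theta_n-\theta_n)\rightsquigarrow(a,g)/\chi\quad\text{in }\mathbb B_0.$$
This limit has the law of $\mathbb G_{\theta_0}$.

In particular, $\delta_n=O_P(n^{-1/2})$, so Lemma A.5 applies with the given $r$. Its part (b) upgrades the convergence to $\mathbb B_r$. Its part (a), together with (i), gives $d_r(\hat\theta_n,\theta_0)=o_P(1)$.

*Part (iii).* By (A.12) and Lemma B.3(c), at observed cells,
$$\|\hat\mu-\mu\|\le2\cdot1_{\mathcal E}+C|\lambda|\sigma+C\min\Big(1,\sum_k\Delta_kR_k\Big).$$
Boundedness of the first moments gives
$$\sum_k\min\{G(k),1/n\}\le\frac{\sqrt n+1}{n}+P(\varepsilon>\sqrt n)\le Cn^{-1/2},$$
$$E\min\{1,1/(nf)\}\le\frac{2\sqrt n+1}n+P(|X-\alpha\cdot Y|>\sqrt n)\le Cn^{-1/2}.$$
Lemma A.2, Lemma B.3(a), Lemma B.2(b) with $c=1$ and the hypothesis now give $\mathbb P_n\|\hat\mu-\mu\|=O_P(n^{-1/2})$. By (A.3),
$$\sqrt n\sum_k\big|\mathbb P_n\mu\{k\}-G(k)\big|\le\sqrt n\Big(\mathbb P_n\|\hat\mu-\mu\|+\sum_k\Delta_k\Big)=O_P(1).$$
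For $k\in\mathcal K$, the $k$th term on the left is $\sqrt{G(k)}|\mathcal S_{n,k}|$. Passing to the limit in finite partial sums gives $\sum_{k\in\mathcal K}\sqrt{G_0(k)}|\mathcal S_k|<\infty$ almost surely. Lemma B.4(b) yields (C$_0$). ∎

## Appendix B. Auxiliary Results

We keep the notation of Section A.1.

**Lemma B.1 (Ergodicity).**

*(a) For $\theta\in\mathcal P$, the chain $(Y_t)$ is irreducible, aperiodic and positive recurrent on $\mathbb N_0^p$. Under $\nu_\theta$, we have $EX=E\varepsilon/(1-|\alpha|)$.*

*Let $\theta_n,\theta_0\in\mathcal P$ with $\|\theta_n-\theta_0\|_{(1)}\to0$, and consider stationary samples.*

*(b) We have $\nu_{\theta_n}\to\nu_{\theta_0}$, and $e_m:=\sup_nE[\langle Y\rangle1\{|Y|>m\}]\to0$ as $m\to\infty$. In probability, $\sum_y\langle y\rangle|\hat\nu(y)-\nu_{\theta_0}(y)|\to0$ and $\hat\pi\to\nu_{\theta_0}f_{\theta_0}$.*

*(c) If $q\ge2$ and $E\varepsilon^q$ is bounded in $n$, then so is $E\langle Y\rangle^q$.*

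*(d) Events whose probability tends to zero under stationarity have the same property for every tight sequence of initial distributions.*

*Proof.* (a) The state $0$ can be reached from every state, and from itself in one step. Since $G(0)<1$, a state with all coordinates at least $M$ can be reached from $0$, for any $M$. From there, thinning at lag $p$ alone can produce any $p$ consecutive values not exceeding $M$. So the chain is irreducible and aperiodic.

Started from $0$, the chain satisfies $EX_t\le E\varepsilon/(1-|\alpha|)$ for all $t$. It is therefore positive recurrent, with finite stationary mean by Fatou's lemma. Taking expectations in (1.1) gives the formula.

(b) The first moments are bounded, so the random pmfs $\hat\nu$ are tight in $\ell^1$. For the same reason, (A.1) gives
$$E\|\hat\pi-\hat\nu f\|\le\sum_{y,x}\min(2\pi,\sqrt{\pi/n})\to0.$$
The image of $\hat\pi$ under $(y,x)\mapsto(x,y_1,\dots,y_{p-1})$ is within $2/n$ of $\hat\nu$. Hence every subsequential limit of $\hat\nu$ is almost surely invariant under $\theta_0$, and so equals $\nu_{\theta_0}$.

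Taking expectations gives $\nu_{\theta_n}\to\nu_{\theta_0}$. The means converge by (a), so Scheffé's lemma gives $e_m\to0$. The remaining claims follow.

(c) Start the chain from $0$ and put $M_t=\max_{i\le p}\|X_{t-i}\|_{L^q}$. Then
$$\|X_t\|_{L^q}\le|\alpha|M_t+C(1+M_t)^{1/2}+\|\varepsilon\|_{L^q}.$$
By induction, $M_t$ is bounded uniformly in $t$ and $n$. Apply Fatou's lemma.

(d) For a finite set $F$ of states and any event $A$,
$$P(A)\le P(Y_1\notin F)+P_{\rm stat}(A)\big/\min_{y\in F}\nu_{\theta_n}(y).$$
The minimum has a positive limit by (a) and (b). ∎

**Lemma B.2 (Maximal inequalities).**

*(a) Let $\phi(y,x,t)$ be deterministic and Lipschitz in $t\ge0$, with $\phi(y,x,0)=0$ and $\int_0^\infty(\partial_t\phi)^2dt\le\Phi(y,x)$. There are random variables $\xi_k\ge0$ with $E\xi_k^2\le E[\Phi R_k]/n$ such that*
$$\big|(\mathbb P_n-\bar{\mathbb P}_n)\phi(\cdot,tR_k)\big|\le\sqrt t\,\xi_k\quad\text{simultaneously for all }t\ge0.$$

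*(b) Let $0\le c(y,x)\le\bar c(y)$ be deterministic. There is a random variable $V\ge0$ with $EV\le E[c\min\{1,c/(nf)\}]$ such that*
$$\mathbb P_n\Big[c\min\Big(1,\sum_k\Delta_kR_k\Big)\Big]\le(\mathbb P_n\bar c)\sum_k\Delta_k+\Big(V\sum_k\Delta_k\Big)^{1/2}+V.$$

*Proof.* (a) The centered average equals $\int_0^tM(s)\,ds$, where
$$M(s)=(\mathbb P_n-\bar{\mathbb P}_n)\big[R_k\,\partial_t\phi(\cdot,sR_k)\big].$$
Put $\xi_k^2=\int_0^\infty M(s)^2ds$ and use the Cauchy–Schwarz inequality. The moment bound follows from (A.1) and $\int_0^\infty R_k^2\,\partial_t\phi(\cdot,sR_k)^2ds\le\Phi R_k$.

(b) Put $c'=c1\{c\le nf\}$. The integrand is at most $c-c'+\sum_kc'\min(1,\Delta_kR_k)$. Apply (a) with $\phi=c'\min(1,t)$ and $\Phi=c'^2$, and put $V=\mathbb P_n(c-c')+\sum_k\xi_k^2$. Both claims follow from (A.2) and the Cauchy–Schwarz inequality. ∎

**Lemma B.3 (Conditional concentration of the thinnings).** *Put*
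$$H=\log^+\frac1{\langle y\rangle^{1/2}f(y,x)},\qquad \sigma=\langle y\rangle^{1/2}(1+H).$$

*(a) We have $E[\sigma^2\mid Y]\le C\langle Y\rangle$.*

*At regular observed cells, and for $|\lambda|\le1$, the following hold.*

*(b) If $|\lambda|\sigma\le1/4$, then $(\mu+\mu')[(\varrho-1)^2]\le C|\lambda|^2\sigma^2$.*

*(c) We have $\|\hat\mu-\mu'\|\le C|\lambda|\sigma$ and $|\hat\mu[z]-\mu'[z]|\le C|\lambda|\sigma^2$.*

*Proof.* (a) We have $E[|X-\alpha\cdot y|\mid Y=y]\le C\langle y\rangle^{1/2}$. Split according to whether $|X-\alpha\cdot y|$ exceeds $e^{t/2}\langle y\rangle^{1/2}$. For $t\ge0$, this gives
$$P(H>t\mid Y=y)\le Ce^{-t/2}+\big(2e^{t/2}\langle y\rangle^{1/2}+1\big)e^{-t}\langle y\rangle^{-1/2}\le Ce^{-t/2}.$$

(b) Let $|\vartheta|_\infty\le2$. By Hoeffding's lemma,
$$b(s)e^{\vartheta\cdot z}\le b_{\alpha',y}(s)\exp(|\vartheta|_\infty^2|y|/8),$$
where $\operatorname{logit}\alpha'_i=\operatorname{logit}\alpha_i+\vartheta_i$. These $\alpha'$ stay in a compact subset of $(0,1)^p$. The standard bound for the largest binomial probability, applied to the largest $y_i$, gives $\max_jB_{\alpha',y}(j)\le C\langle y\rangle^{-1/2}$. Multiply by $\hat G(x-|s|)$, sum over $s$ and divide by $Qf\ge q_0f$. We obtain
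$$\Lambda(\vartheta):=\log\mu'[e^{\vartheta\cdot z}]\le C+H+|\vartheta|_\infty^2|y|/8. \tag{B.1}$$

Summing over $\vartheta\in\{\pm\langle y\rangle^{-1/2}\}^p$ gives $\mu'[\exp(|z|/\langle y\rangle^{1/2})]\le Ce^H$. The same argument applies to $\mu$. Jensen's inequality for the power $1/(1+H)$ yields
$$(\mu+\mu')\big[e^{|z|/\sigma}\big]\le C. \tag{B.2}$$
If $|\lambda|\sigma\le1/4$, then $|e^{\lambda\cdot z}-1|\le4|\lambda|\sigma e^{|z|/(2\sigma)}$. Also $\mu'[e^{\lambda\cdot z}]\ge\exp(-|\lambda|\mu'[|z|])\ge1/C$. So (b) follows from (B.2).

(c) For $|\lambda|\sigma\le1/4$, use (b), (B.2) and the Cauchy–Schwarz inequality. For $|\lambda|\sigma>1/4$, the first bound is trivial.

For the second bound in that case, put $t=\max(|\lambda|,\langle y\rangle^{-1/2})\le1$. By (B.1), $\Lambda\le K:=C+H+t^2|y|/2$ on $\{|\vartheta|_\infty\le2t\}$. Since $\Lambda$ is convex and $\Lambda(0)=0$, we have $\Lambda(\lambda)\ge-\Lambda(-\lambda)\ge-K$. Comparing $\Lambda(\lambda)$ with the values at distance $t$ in the $i$th coordinate, convexity gives $|\partial_i\Lambda(\lambda)|\le2K/t$. Hence
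$$|\hat\mu[z]|=|\nabla\Lambda(\lambda)|\le C(\sigma+|\lambda||y|).$$
By (B.2), $|\mu'[z]|\le C\sigma$. Since $\sigma<4|\lambda|\sigma^2$ and $|y|\le\sigma^2$, the claim follows. ∎

Part (c) of the last lemma uses conjugation by slowly varying weights, an idea that goes back to Combes and Thomas (1973).

**Lemma B.4 (The information operator).** *Let $\theta=(\alpha,G)\in\mathcal P$, and let all objects of Section 2 refer to $\theta$.*

*(a) $J$ is a bounded positive operator on $\ell^2(\mathcal I)$ with bounded inverse, and $Jh^0=h^0$. For $k\in\mathcal K$, we have $\nu_\theta(0)\le J_{kk}\le1$ and $|J_{\iota k}|\le C_\iota\sqrt{G(k)}$.*

*(b) We have $\|\mathbb G_\theta\|_{(r)}<\infty$ almost surely if and only if* (C$_r$) *holds. If $\sum_{k\in\mathcal K}\sqrt{G(k)}|\mathcal S_k|<\infty$ almost surely, then* (C$_0$) *holds.*

*(c) Under* (C$_0$), *there is a summable sequence $0<w_k\le1$ such that the matrix $J$ defines an isomorphism of*
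$$\mathcal H_w=\Big\{h\in\mathbb R^{\mathcal I}:\ \sum_ih_i^2+\sum_{k\in\mathcal K}w_kh_k^2<\infty\Big\}.$$
*Moreover, $\mathcal S\in\mathcal H_w$ almost surely, and $J^{-1}\mathcal S$ has the law of $U$.*

*Proof.* (a) By Jensen's inequality,
$$\langle h,Jh\rangle=E\Big[\Big(\sum_\iota h_\iota\dot l_\iota\Big)^2\Big]\le\sum_\iota J^c_\iota h_\iota^2.$$
Here $J^c_k=1$ and $J^c_i<\infty$, so $J$ is bounded and $J_{kk}\le1$.

The cells with $y=0$ contribute $\nu_\theta(0)\sum_kh_k^2$ to the expectation. The cell in which $y$ is the $i$th unit vector and $x=0$ contributes a positive multiple of
$$\big\{h_0/\sqrt{G(0)}-h_i/(1-\alpha_i)\big\}^2.$$
Hence $J$ is bounded below and $J_{kk}\ge\nu_\theta(0)$.

The identities $\sum_\iota h^0_\iota\dot l_\iota=1$ and $E\dot l_\iota=h^0_\iota$ give $Jh^0=h^0$. Finally, $J_{\iota k}=\sqrt{G(k)}E[\dot l_\iota\mid\varepsilon=k]$. Since $|\dot l_\iota|\le C_\iota\langle Y\rangle$ and $Y$ is independent of $\varepsilon$, the last bound follows.

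(b) Let $(N_k)$ be centered and jointly Gaussian. Every finite partial sum $T$ of $\sum|N_k|$ satisfies $ET^2\le2(ET)^2$, by Minkowski's inequality. By the Paley–Zygmund inequality, $\sum|N_k|<\infty$ almost surely if and only if $\sum(\operatorname{Var}N_k)^{1/2}<\infty$.

Since $(J^{-1})_{kk}\ge1/J_{kk}\ge1$, we have $1-G(k)\le\operatorname{Var}U_k\le C$. Also $\operatorname{Var}\mathcal S_k\ge\nu_\theta(0)-G(k)$. As $G(k)\to0$, both claims follow.

(c) Define $w$ by (A.5), with $\omega_0=1$ and $\omega_k=\sqrt{G(k)}$ for $k\ge1$. Then $w_k\ge\sqrt{G(k)}$, and $w_k\to1$ for each $k$ as $L\to\infty$. Give the coefficient indices weight one, and put
$$J^{(L)}_{\iota\iota'}=(w_\iota/w_{\iota'})^{1/2}J_{\iota\iota'}.$$
The matrix $J$ is an isomorphism of $\mathcal H_w$ exactly when $J^{(L)}$ is an isomorphism of $\ell^2(\mathcal I)$. By (a), it suffices to show that $J^{(L)}-J\to0$ in operator norm as $L\to\infty$.

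The $\mathcal K\times\mathcal K$ block of $J$ is $\sum_y\nu_\theta(y)J^y$, where $J^y_{kj}=E[\dot l_k\dot l_j\mid Y=y]$. Each $J^y$ has non-negative entries and norm at most one. Its entries vanish unless $|k-j|\le|y|$, and in that range
$$\big|(w_k/w_j)^{1/2}-1\big|\le(1+|y|/L)^{3/4}-1\le|y|/L.$$
So this block of $J^{(L)}-J$ has norm at most $E|Y|/L$.

By (a), the two mixed blocks have squared Hilbert–Schmidt norm at most $C\sum_kG(k)(w_k^{-1/2}-1)^2$. This tends to zero by dominated convergence, since $G(k)/w_k\le\sqrt{G(k)}$. The block of the coefficient indices is unchanged. We can therefore fix $L$ such that $J$ is an isomorphism of $\mathcal H_w$.

Since $\operatorname{Var}\mathcal S_k\le1$ and $\sum w_k<\infty$, we have $\mathcal S\in\mathcal H_w$ almost surely. By injectivity, the inverse of $J$ on $\mathcal H_w$ extends its inverse on the dense subspace $\ell^2(\mathcal I)$. Approximating $\mathcal S$ by its finite truncations shows that $J^{-1}\mathcal S$ is centered Gaussian with covariance
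$$J^{-1}(J-h^0\otimes h^0)J^{-1}=J^{-1}-h^0\otimes h^0.$$
This is the covariance of $U$. ∎
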